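# A Nearly Tight Tradeoff Between Data Scans and Memory for Iterative Projective Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative projective clustering finds a dense axis-parallel cluster, removes its points, and repeats. Procopiuc, Jones, Agarwal, and Murali spend one data scan on each cluster. We determine how far this can be improved. Suppose that the first $k$ clusters of $n$ arbitrarily ordered points in $d$ dimensions must be found in $p\le k$ scans, where $k$ is fixed. Each cluster is compared with the best dense balanced cluster, and may lose a factor $2+\varepsilon$ in width and $1-\varepsilon$ in required density and in quality. We prove that, up to logarithmic factors,
$$d\cdot\min\{n^{1/p},\ d^{\lceil k/p\rceil-1}\}$$
words of memory are necessary and sufficient. The lower bound is unconditional and holds for all constant approximation factors. For balance parameter $\beta<1/2$, it also applies to non-iterative methods that cover the data by a fixed number of balanced clusters and keep identical points together.

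## 1. DATA SCANS IN PROJECTIVE CLUSTERING

In high-dimensional data, a group of points is often close together in only some of the coordinates, and different groups use different coordinates. Such groups are called projective clusters. Procopiuc et al. [14] defined the quality of a projective cluster and gave a Monte Carlo algorithm, DOC, that approximates the best one. They apply it iteratively: each cluster is removed before the next is computed. A small cluster, which a random sample would miss, thus becomes visible once the larger ones are gone.

The price is repeated access to the data. The pipelined heuristic FastDOC [14, Section 3.2] uses $k$ scans to determine $k$ clusters, and one more to list the points of the last. Throughout this paper we count only the scans that determine the clusters. We ask whether one scan per cluster is necessary, and how much memory it takes to do better.

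Later work on this model improved the search for a single cluster. Yiu and Mamoulis [15] use frequent itemset mining, and Olson and Lyons [13] reduce the number of random trials. Streaming algorithms are known for a different problem, also called projective clustering, in which flats are fitted to the points [8, 10]. Chang and Kannan [6] prove a tradeoff between scans and memory for learning mixtures of uniform distributions. We know of no earlier lower bound on the number of scans in the model of [14].

**Our Contributions.** A cluster is *balanced* if it is spread out in every coordinate outside its subspace. This is the property on which the analysis of DOC rests, and we compare each computed cluster with the best dense balanced one. Fix $p\le k$, a width factor $c>2$, and a factor $0<\gamma<1$ for density and quality. For coordinates of logarithmic length, we show that the memory needed to find $k$ clusters in $p$ scans is
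$$\tilde\Theta\big(d\cdot\min\{n^{1/p},\ d^{\lceil k/p\rceil-1}\}\big)\ \text{bits},$$
where the tilde hides logarithmic factors.

For $n\ge d^{k-1}$ this is $\tilde\Theta(d^{\lceil k/p\rceil})$, so each additional cluster per scan costs a factor $d$ in memory. In this range, $k$ scans suffice with $\tilde O(d)$ bits, while $k-1$ scans require $\Omega(d^2)$ bits. The experiments in [14] allow about $d^2$ stored samples, or $\tilde O(d^3)$ bits. With that much memory, the optimal number of scans is $\lceil k/3\rceil$.

**Iterative clustering versus other methods.** One may suspect that the scans are needed only because the clusters are requested in greedy order. For $\beta<1/2$, we prove the same lower bound for finding the subspaces of *any* fixed number of balanced clusters that cover the data and keep identical points together. These clusters may overlap, and they need not be dense or of high quality. The bound holds on datasets that have no outliers and split exactly into at most $k$ balanced clusters.

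**Techniques and their sources.** The lower bound combines tree pointer jumping [4] with the hidden pointers of Assadi, Chen, and Khanna [1]; see also [2]. From Chakrabarti and Wirth [5] we take the idea of encoding a pointer by covering everything below a node except one child. Tree pointer jumping alone would lose a factor $d$. In [1, 2] each pointer is shared by two players, whereas balance and large approximation factors require us to share it among many. We therefore prove a multiparty version on trees. Its proof uses the input distribution of [3], the comparison of two candidate intersections from [1], and a round-by-round induction in the manner of [1, 12]. The main new step is a dataset in which every acceptable clustering must follow the hidden pointers.

For the upper bound, the term $n^{1/p}$ comes from the known sample-and-prune method [9]. The term independent of $n$ comes from a sampler that can exclude boxes chosen after the scan. It is a geometric form of representative families [11], bounded by a rank argument in the style of [7].

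Section 2 defines the problem. Section 3 gives the algorithm, and Section 4 proves the lower bound. Section 5 concludes.

## 2. DEFINITION OF AN APPROXIMATE CLUSTERING

A dataset $S$ consists of at most $n$ points in $\mathbb R^d$. Points may repeat, and all sizes count repetitions. We fix $w>0$ and $0<\alpha,\beta<1$, and write $[m]=\{1,\dots,m\}$.

DEFINITION 1. *A* cluster of width $w'$ *in a dataset $T$ is a pair $(C,D)$, with $\emptyset\ne C\subseteq T$ and $D\subseteq[d]$, such that $C$ projects into an interval of length $w'$ in each coordinate of $D$. It is* $\alpha$-dense *if $|C|\ge\alpha|T|$. It is* $\beta$-balanced *if, in each coordinate outside $D$, every interval of length $w$ holds at most $\beta|C|$ points of $C$. Its* quality *is $\mu(C,D)=|C|\beta^{-|D|}$.*

These notions are from [14]. Let $\mu^*(T)$ be the largest quality of an $\alpha$-dense $\beta$-balanced cluster of width $w$ in $T$, or $0$ if there is none. The analysis of DOC assumes that no sparser cluster beats the best $\alpha$-dense one (condition $(*)$ of [14, Lemma 1]). It uses this assumption only to conclude that the best one is balanced. In that case $\mu^*(T)$ is the optimum over all $\alpha$-dense clusters.

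A *box* $B$ is given by a set $D(B)$ of bounded coordinates and a closed interval for each. Its width is the largest length of these intervals.

DEFINITION 2. *Let $c\ge1$ and $0<\gamma\le1$. A box $B$ is* $(c,\gamma)$-good *for $T$ if its width is at most $cw$ and*
$$|T\cap B|\ge\gamma\alpha|T|,\qquad \mu(T\cap B,D(B))\ge\gamma\mu^*(T).$$
*A* $(c,\gamma)$-greedy $k$-clustering *of $S$ is a sequence of $k$ boxes, each good for the points of $S$ outside the earlier boxes. The sequence may end early if the remaining points have $\mu^*=0$.*

The guarantee of DOC corresponds to $c=2$ and $\gamma=1$. The next definition makes no reference to greedy order.

DEFINITION 3. *A* balanced $K$-cover of width $cw$ *is a list of at most $K$ sets $D_j\subseteq[d]$ for which there exist sets $C_j$ with union $S$ such that*

*(1) each $(C_j,D_j)$ is a $\beta$-balanced cluster of width $cw$;*

*(2) each $C_j$ contains all or none of the copies of any point.*

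A *$p$-scan algorithm with memory $M$* reads $S$ sequentially $p$ times, in an order fixed by an adversary, and keeps $M$ bits between consecutive points. Computation and random bits are free. The output is determined by the final memory and the random bits, and must be correct with probability at least $2/3$. Hidden constants may depend on $\alpha$, $\beta$, and the approximation factors.

## 3. COMPUTING SEVERAL CLUSTERS PER SCAN

Fix $0<\varepsilon<1$. A good box can be computed from a few random points of the remaining data. The difficulty is that, during a scan, we do not yet know which points will remain. We solve this by rounding all boxes to a grid. A small set of stored points then provides a random sample from the complement of any few boxes.

A *grid box* is a box of width at most $(2+\varepsilon)w$ whose interval endpoints are multiples of $\varepsilon w/2$. Divide the real line into *cells*, namely these multiples and the open intervals between them. Number the cells by integers, and let $\kappa(x)$ be the number of the cell containing $x$. Each interval of a grid box is a union of at most $\lambda=\lceil8/\varepsilon\rceil+5$ cells.

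Figure 1 shows the algorithm. The procedure PICK and the sample size $h$ are given by Lemma 1, and the samplers by Lemma 2.

```
MULTIDOC(S, k, p)
  s = ⌈k/p⌉ − 1;

repeat p times
    Scan S, skipping the points in the boxes found so far,
      and build s+1 groups of h independent samplers.
    for j = 0 to s
        U = union of the j boxes found since this scan;
        Ask each sampler of group j for a point outside U;
        if there is no such point then stop;
        Run PICK on these h points;
        if PICK returns no box then stop;
        Record the box; if k boxes are recorded then stop;
    endfor
endrepeat
```

Figure 1: Algorithm for computing $\lceil k/p\rceil$ clusters per scan.

### 3.1 Correctness and memory

The first lemma is a sampled version of DOC. It uses the test of Olson and Lyons [13] for bounded coordinates, which works for every $\beta<1$.

LEMMA 1. *There are a number $h=O(\log(2kd))$ and a procedure* PICK *with the following property. Given $h$ independent uniform points of a nonempty dataset $T$, with probability at least $1-1/(10k)$ it either returns a $(2+\varepsilon,1-\varepsilon)$-good grid box for $T$ or correctly reports that $\mu^*(T)=0$.*

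PROOF. Let $\eta=1/(30k)$, and choose $\rho=O(\log(2kd))$ with $d\rho\beta^{\rho-1}\le\eta$. Split the sample into two parts, the first of size $h_1=O(\rho+\log(1/\eta))$.

Each nonempty subset $X$ of the first part defines a candidate box $B_X$. Its bounded coordinates are those in which $X$ fits in an interval of length $w$. In such a coordinate $i$, its interval is $[q_i-w,q_i+w]$ rounded outward to the grid, where $q$ is the first point of $X$.

Suppose that $\mu^*(T)>0$ is attained by $(C^*,D^*)$. With probability at least $1-\eta$, the first part has at least $\rho$ points of $C^*$. Let $X^*$ be the first $\rho$ of them; they are independent and uniform in $C^*$. If they fit in an interval of length $w$ in a coordinate $i\notin D^*$, then for one of them, say $x$, all the others lie in $[x_i,x_i+w]$. By balance, this has probability at most $\rho\beta^{\rho-1}$. Hence, except with further probability $\eta$, we have $D(B_{X^*})=D^*$ and $B_{X^*}\supseteq C^*$.

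Use the second part to compute an estimate $\hat f$ of the fraction $f$ of $T$ in each candidate. There are at most $2^{h_1}$ candidates. By Hoeffding's inequality, $O(h_1+\log(1/\eta))$ points make all errors at most $\varepsilon\alpha/2$, except with probability $\eta$. Accept the candidates with $\hat f\ge(1-\varepsilon/2)\alpha$, and return an accepted one that maximizes $\hat f\beta^{-|D(B_X)|}$. If none is accepted, report $\mu^*(T)=0$.

Every accepted candidate has $f\ge(1-\varepsilon)\alpha$ and $f\ge\hat f(1-\varepsilon)/(1-\varepsilon/2)$. If $\mu^*(T)>0$, then $B_{X^*}$ has $f\ge\alpha$, so it has $\hat f\ge(1-\varepsilon/2)f$ and is accepted. The returned box therefore has quality at least $(1-\varepsilon)\mu^*(T)$. □

LEMMA 2. *Let $s\ge0$, and give the points of $T$ distinct priorities. In one scan, keeping at most $(\lambda d+1)^s$ points, we can find a subset of $T$ that contains the lowest-priority point of $T\setminus U$ for every union $U$ of at most $s$ grid boxes with $T\not\subseteq U$.*

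PROOF. Call a point of a dataset *needed* if it is the lowest-priority point outside some such $U$. We keep the needed points of the prefix read so far. When a point arrives, we add it and discard the points that are not needed in the stored set. Before the discarding, the stored set contains the answer for every $U$ on the longer prefix. It therefore has the same needed points as that prefix.

It remains to count the needed points $z^1,\dots,z^m$, listed by increasing priority. Fix $a$, and let $B_1,\dots,B_{s'}$ be boxes witnessing that $z^a$ is needed. For each $j$, choose a coordinate $i_j$ in which $z^a$ lies outside the interval of $B_j$. Let $J_j$ be the set of cell numbers of that interval, and define
$$\phi_a(z)=\prod_{j=1}^{s'}\ \prod_{e\in J_j}\big(\kappa(z_{i_j})-e\big).$$
Then $\phi_a(z^a)\ne0$. For $a'<a$, the point $z^{a'}$ lies in some $B_j$, so $\phi_a(z^{a'})=0$. Thus $\phi_1,\dots,\phi_m$ are linearly independent.

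Each $\phi_a$ is a product of $s$ functions from the space spanned by $1$ and the powers $\kappa(z_i)^e$, for $i\in[d]$ and $e\in[\lambda]$. This space has dimension at most $\lambda d+1$. Hence $m\le(\lambda d+1)^s$. □

A *sampler* is this structure with independent random priorities. If $U$ is chosen independently of the priorities, the sampler returns a uniform point of $T\setminus U$, or shows that this set is empty. We obtain the following.

THEOREM 1. *Let $p\le k$ and $s=\lceil k/p\rceil-1$. A $(2+\varepsilon,1-\varepsilon)$-greedy $k$-clustering can be computed in $p$ scans, storing the output boxes and*
$$O\big(k\log(2kd)\cdot\min\{n^{1/p},\ (\lambda d+1)^s\}\big)$$
*points, each with $O(\log(2nkd))$ additional bits.*

PROOF. In MULTIDOC, each group of samplers is queried once, with a set $U$ independent of its priorities. Thus PICK always receives independent uniform points of the remaining data. All calls succeed, except with probability $1/10$. Truncating the priorities to $O(\log(2nkd))$ bits creates a tie with probability at most $1/10$, and otherwise changes nothing. Since $p(s+1)\ge k$, this proves the second bound.

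For the first bound we use sample-and-prune [9]. We may assume $h\ge\ln(20k)$. In each scan, draw $k$ batches of $\lceil8hn^{1/p}\rceil$ independent uniform points from the set $T$ that remains at the start of the scan. To find the next box, open a fresh batch. If at least $h$ of its points lie in the current remainder $T'$, give the first $h$ of them to PICK. They are independent and uniform in $T'$. Otherwise start the next scan, or stop if $p$ scans have been made.

If $|T'|\ge n^{-1/p}|T|$, a batch is insufficient with probability at most $e^{-h}$, by the Chernoff bound. At most $2k$ batches are opened in total. Hence, except with probability $1/10$, a scan is abandoned only after the remainder has shrunk by a factor greater than $n^{1/p}$. After $p$ such scans the remainder is empty. The calls to PICK again fail with total probability at most $1/10$. □

**Running time.** For fixed $k$, both methods run in polynomial time. PICK examines polynomially many candidates, one at a time. To test whether a point is needed, it suffices to try unions of at most $s$ grid boxes that each have one bounded coordinate and contain a stored point.

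## 4. A MATCHING LOWER BOUND

We arrange the data in a tree. Each internal node has $s$ groups of $r$ heavily repeated points, and the points of a group agree in just one new column. The box of the group removes the group itself, together with every subtree whose name has the wrong digit in one position. After $s$ boxes, a single child survives.

The deepest points come first in the file. A scan therefore passes the children of a node before learning which one survives. To gain a step it must find the common columns of many children, and each child costs about $d$ bits.

### 4.1 The datasets

Fix $c\ge1$ and $0<\gamma\le1$, and let $K\ge k$. Put $\Delta=\lfloor cw\rfloor+1$. Let $r$ and $R$ be the least positive integers with
$$r>K,\qquad r\ge\max\Big\{\frac2\beta,\ \frac2{\gamma\alpha},\ \frac1{1-\alpha}\Big\},\qquad 2\beta^R\le\gamma.$$
Thus $r=O(K)$ and $R=O(1)$.

The construction has integer parameters $t\ge0$ and $s,g,b\ge1$, where $g$ divides $b$. Let $m=ts+1$ and $N=g^s$. We assume $m\le k$, $b\ge3K$, and $Rmb\le d$. Fix a map $\chi:[b]\to[g]$ that takes each value equally often.

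The tree has depth $t$. Its nodes at depth $\ell$ are the strings in $[g]^{\ell s}$, and the $N$ children of a node extend it by $s$ digits. For $i\in[m]$, let $\ell(i)=\lfloor(i-1)/s\rfloor$. So $s$ indices belong to each depth below $t$, and only $m$ belongs to depth $t$.

A *sunflower* is a tuple of sets $A^1,\dots,A^r\subseteq[b]$ whose pairwise intersections all equal one singleton $\{\sigma\}$. We call $\sigma$ its *center*. A dataset is specified by a sunflower $(A^a_{i,v})_{a\in[r]}$, with center $\sigma_{i,v}$, for each $i\in[m]$ and each node $v$ of depth $\ell(i)$.

The *columns* are the pairs $(j,u)\in[m]\times[b]$. For each $i$ and $v$ as above and each $a\in[r]$, define a *prototype* $z=z(i,v,a)$ by
$$z_{j,u}=\begin{cases}0&\text{if } j\le\ell(i)s\text{ and }\chi(u)\ne v_j,\\ 0&\text{if } j=i\text{ and }u\in A^a_{i,v},\\ a\Delta&\text{otherwise.}\end{cases}$$
Each column is written in $R$ coordinates, and any coordinates left over are set to $a\Delta$. The dataset $S$ contains
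$$\omega_i=N^{t-\ell(i)}(r+1)^{m-i}$$
copies of $z(i,v,a)$. We call $i$ the *index* and $v$ the *node* of these points. The file lists the points by decreasing depth, and within a depth by increasing $a$.

The sunflowers determine a path $v^0,\dots,v^t$ from the root, through the recursion
$$\sigma_i=\sigma_{i,v^{\ell(i)}},\qquad x_i=\chi(\sigma_i),\qquad v^\ell=x_1x_2\cdots x_{\ell s}.$$
The *core* $Q_i$ consists of all copies of the $r$ prototypes $z(i,v^{\ell(i)},a)$. Let
$$E_i=\{(j,u): j\le\ell(i)s,\ \chi(u)\ne x_j\}\cup\{(i,\sigma_i)\},$$
and let $D_i$ be the set of coordinates in which these columns are written. We will use two facts.

**(A)** Two different prototypes of $Q_i$ both vanish on $D_i$, and differ by more than $cw$ in every other coordinate. Indeed, their nonzero values differ, and their common zeros are exactly the columns of $E_i$.

**(B)** Fewer than $\omega_i$ points have index greater than $i$ and node equal to or below $v^{\ell(i)}$. Indeed, their number is
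$$\sum_{j>i}rN^{\ell(j)-\ell(i)}\omega_j=N^{t-\ell(i)}\big((r+1)^{m-i}-1\big).$$

In particular, $|S|<(r+1)\omega_1=N^t(r+1)^m$.

### 4.2 Every clustering follows the path

Put $T_1=S$. Let $C_i$ be the set of points of $T_i$ that vanish on $D_i$, and let $T_{i+1}=T_i\setminus C_i$.

LEMMA 3. *The sets $C_1,\dots,C_m$ partition $S$. The pair $(C_i,D_i)$ is the unique best $\alpha$-dense cluster of width $w$ in $T_i$, and it is $\beta$-balanced. If $B$ is $(c,\gamma)$-good for $T_i$, then $T_i\cap B=C_i$, and the columns occurring in $D(B)$ are exactly those of $E_i$.*

PROOF. We first show by induction that $T_i$ consists of the points whose index $j$ is at least $i$ and whose node $v$ agrees with $x$ in its first $\min\{i-1,|v|\}$ digits. This is clear for $i=1$. Given the claim for $i$, all points of $T_i$ vanish on $E_i\setminus\{(i,\sigma_i)\}$. In column $(i,\sigma_i)$ there are three cases.

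- If $j=i$, the point vanishes.
- If $j>i$ and $\ell(j)=\ell(i)$, it does not vanish.
- If $\ell(j)>\ell(i)$, it vanishes exactly when $v_i\ne x_i$.

This gives the claim for $i+1$. In particular, $Q_i\subseteq C_i$ and $T_{m+1}=\emptyset$. By (B), $|T_i\setminus Q_i|<\omega_i$.

It follows that $|C_i|\ge r\omega_i>\frac r{r+1}|T_i|\ge\alpha|T_i|$. By (A), in a coordinate outside $D_i$, an interval of length $w$ holds at most one prototype of $Q_i$. It therefore holds fewer than $2\omega_i\le\beta|C_i|$ points of $C_i$. So $(C_i,D_i)$ is dense and balanced.

Now let $(C,D)$ be any cluster of width $cw$ in $T_i$ with $|C|\ge\gamma\alpha|T_i|$. Then $|C|\ge2\omega_i$, so $C$ contains copies of two different prototypes of $Q_i$. By (A), $D\subseteq D_i$. Since $\Delta>cw$, all of $C$ vanishes on $D$. If some column of $E_i$ does not occur in $D$, then
$$\mu(C,D)\le|T_i|\,\beta^{R-|D_i|}<2\beta^R\mu(C_i,D_i)\le\gamma\mu(C_i,D_i).$$
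If every column of $E_i$ occurs in $D$, then $C\subseteq C_i$. Hence $(C_i,D_i)$ is the unique optimum, and its quality is $\mu^*(T_i)$.

For a good box $B$, apply this to $(T_i\cap B,D(B))$. The quality requirement excludes the first case. So every column of $E_i$ occurs, and $T_i\cap B\subseteq C_i$. All intervals of $B$ contain $0$, so also $C_i\subseteq B$. □

LEMMA 4. *If $\beta<1/2$, then every balanced $K$-cover of $S$ of width $cw$ includes the set $D_m$.*

PROOF. Since $r>K$, some cluster $(C,D)$ of the cover contains two different prototypes of $Q_m$. In a coordinate of $D$, all points of $C$ are equal. In any other coordinate, fewer than half of them vanish. Hence

**(C)** if at least half of $C$ vanishes in a column, then all of $C$ does.

We show by induction on $\ell$ that every point of $C$ has its node at or below $v^\ell$. This is clear for $\ell=0$. Assume it for some $\ell<t$.

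Suppose that a point of $C$ has node $v^\ell$. Let $i$ be the least index occurring in $C$, so that $\ell(i)=\ell$ and $C$ meets $Q_i$. Since $C$ keeps copies together, it contains at least $\omega_i$ points of $Q_i$. By (B), these are more than half of $C$. They vanish in column $(i,\sigma_i)$. The points of $Q_m$ do not, because the $i$th digit of $v^t$ is $\chi(\sigma_i)$. This contradicts (C).

So all nodes occurring in $C$ are strictly below $v^\ell$. Fix $i$ with $\ell(i)=\ell$. A point of $C$ with node $v$ vanishes in column $(i,u)$ exactly when $\chi(u)\ne v_i$. If the digit $v_i$ were not constant on $C$, some value $y$ would be taken by at least one point and by at most half of the points. A column $(i,u)$ with $\chi(u)=y$ would then contradict (C). Thus $v_i$ is constant on $C$, and it equals $x_i$ because $C$ meets $Q_m$. This completes the induction.

We conclude that $C\subseteq Q_m$. Now (A) gives $D\subseteq D_m$, and balance gives $D_m\subseteq D$. □

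The only column of the form $(m,u)$ in $E_m$ is $(m,\sigma_m)$. By Lemma 3, a greedy clustering has an $m$th box, and this box reveals $\sigma_m$. By Lemma 4, a balanced cover yields a list of at most $K$ values that contains $\sigma_m$. It remains to show that such a list is expensive to find.

### 4.3 The cost of following the path

We write $\|P-P'\|$ for total variation distance. For a random variable $X$ with values in a given finite set, let $\delta(X\mid Y)$ be the expected distance between the law of $X$ given $Y$ and the uniform law. We use three elementary properties.

1. If $Y$ is a function of $Y'$, then $\delta(X\mid Y)\le\delta(X\mid Y')$, by convexity.
2. $\delta(X_1,\dots,X_j\mid Y)\le\sum_i\delta(X_i\mid Y,X_1,\dots,X_{i-1})$, by replacing the variables with uniform ones, one at a time.
3. If $X\in[b]$, a list of $K$ values determined by $Y$ contains $X$ with probability at most $K/b+\delta(X\mid Y)$.

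A *random sunflower* is generated as follows. Choose a uniform center $\sigma\in[b]$. For each $u\in[b]$, choose a uniform owner $J_u\in[r]$ and a fair bit $X_u$. All choices are independent. Put
$$A^a=\{\sigma\}\cup\{u:J_u=a,\ X_u=1\}.$$

In a *protocol*, players write messages on a shared board in a fixed order. Each message is a function of the writer's input and the board. The final contents of the board are the *transcript* $\Pi$.

LEMMA 5. *Take $\nu$ independent random sunflowers, with centers $\sigma=(\sigma_1,\dots,\sigma_\nu)$, and give the $a$th set of each to player $a$. If the players write $L$ bits in total, then*
$$\frac1\nu\sum_{j=1}^\nu\delta(\sigma_j\mid\Pi,\sigma_{-j})\le4r\sqrt{\frac L{\nu b}},$$
*where $\sigma_{-j}$ denotes all centers other than $\sigma_j$.*

PROOF. Let $J$ be the collection of all owners, and let $I_{j,u}$ be the mutual information $I(X_{j,u};\Pi\mid\sigma,J)$. The bits $X_{j,u}$ are independent given $\sigma$ and $J$, so
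$$\sum_{j,u}I_{j,u}\le L.\tag{1}$$

Let $P_\sigma$ be the law of $\Pi$ given $\sigma$. Let $P^{j,u}_\sigma$ be its law when, in addition, $u$ is inserted into all $r$ sets of sunflower $j$. The message functions may be extended arbitrarily where needed. We claim that
$$\mathbf E_\sigma\|P_\sigma-P_\sigma^{j,u}\|\le2r\sqrt{I_{j,u}}.\tag{2}$$

If $\sigma_j=u$, the distance is zero, and we put $\theta_1=\dots=\theta_r=0$. Otherwise, fix $\sigma$ and all owners except $J_{j,u}$. For $y\in\{0,1\}^r$, let $F_y$ be the law of the transcript when $y$ specifies which sets of sunflower $j$ contain $u$. Every other random bit affects only one fixed player. Therefore
$$F_y(\pi)=\prod_{a=1}^r f_a(\pi,y_a)$$
for some nonnegative functions $f_a$. Put $\theta_a=\|F_{\mathbf 0}-F_{e_a}\|$, where $e_a$ is the $a$th unit vector. On the support of $F_{\mathbf 0}$, let $\rho_a=f_a(\pi,1)/f_a(\pi,0)$. Then
$$\|F_{\mathbf 0}-F_{\mathbf 1}\|=\mathbf E_{F_{\mathbf 0}}\Big(1-\prod_a\rho_a\Big)_+\le\sum_a\mathbf E_{F_{\mathbf 0}}(1-\rho_a)_+=\sum_a\theta_a.$$

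Without the insertion, the law of the transcript is $\frac12F_{\mathbf 0}+\frac1{2r}\sum_aF_{e_a}$. Its distance from $F_{\mathbf 1}$ is at most $(1+\frac1{2r})\sum_a\theta_a\le\frac54\sum_a\theta_a$.

Given also $J_{j,u}=a$, the fair bit $X_{j,u}$ selects between $F_{\mathbf 0}$ and $F_{e_a}$. By Pinsker's inequality, its mutual information with $\Pi$ is then at least $\theta_a^2/2$. Averaging gives $\mathbf E\,\frac1r\sum_a\theta_a\le\sqrt{2I_{j,u}}$. Since $\frac54\sqrt2<2$, convexity of the distance yields (2).

Now let $u$ be uniform, and let $\sigma'$ be $\sigma$ with its $j$th entry replaced by $u$. We have $P_\sigma^{j,u}=P_{\sigma'}^{j,\sigma_j}$, since both experiments place $u$ and $\sigma_j$ in all sets of sunflower $j$. Moreover, $(\sigma',\sigma_j)$ has the same law as $(\sigma,u)$. By convexity, the triangle inequality, and (2),
$$\delta(\sigma_j\mid\Pi,\sigma_{-j})=\mathbf E_\sigma\|P_\sigma-\mathbf E_uP_{\sigma'}\|\le\mathbf E_{\sigma,u}\|P_\sigma-P_{\sigma'}\|\le4r\,\mathbf E_u\sqrt{I_{j,u}}.$$
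Average over $j$, and apply (1) and the concavity of the square root. □

We return to the tree, with $t=p$ and independent random sunflowers. *Team* $\ell$ has $r$ players, and its $a$th player holds the $a$th set of every sunflower at depth $\ell$. There are $p$ rounds. In each round the teams speak in the order $p,p-1,\dots,0$, and each player writes $M$ bits.

LEMMA 6. *For every such protocol, the last center on the path satisfies*
$$\delta(\sigma_m\mid\Pi)\le4pr\sqrt{\frac{sprM}{Nb}}.$$

PROOF. Let $\Sigma(v)$ be the tuple of centers at node $v$. Let $Y_\ell$ consist of $v^\ell$ and the messages of the first $\ell$ rounds. Put $\delta_\ell=\delta(\Sigma(v^\ell)\mid Y_\ell)$. Then $\delta_0=0$ and $\delta(\sigma_m\mid\Pi)\le\delta_p$. It suffices to prove, for $1\le\ell\le p$, that
$$\delta_\ell\le\delta_{\ell-1}+4r\sqrt{sprM/(Nb)}.\tag{3}$$

Let $H$ consist of $Y_{\ell-1}$ and the messages of teams $p,\dots,\ell$ in round $\ell$. Fixing a prefix of the transcript and a prefix of the path imposes a separate condition on the input of each team. Hence the inputs of different teams remain independent given $Y_{\ell-1}$, and also given $H$.

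Given $Y_{\ell-1}$, the tuple $\Sigma(v^{\ell-1})$ depends only on team $\ell-1$, while the new messages in $H$ depend only on teams $\ell,\dots,p$. Thus $\delta(\Sigma(v^{\ell-1})\mid H)=\delta_{\ell-1}$. Write $v^\ell=v^{\ell-1}y^*$ with $y^*\in[g]^s$. The map $\chi$ preserves uniformity, so $\delta(y^*\mid H)\le\delta_{\ell-1}$.

For $y\in[g]^s$, let $\tau(H,y)\in[0,1]$ be the distance from uniform of the law of $\Sigma(v^{\ell-1}y)$ given $H$. The variable $Y_\ell$ determines $H$, and it is a function of $H$ and the inputs of teams $0,\dots,\ell-1$. So the input of team $\ell$ has the same law given $Y_\ell$ as given $H$. Therefore
$$\delta_\ell=\mathbf E\,\tau(H,y^*)\le\delta_{\ell-1}+\frac1N\sum_y\delta(\Sigma(v^{\ell-1}y)\mid H).\tag{4}$$

Let $O$ consist of all sunflowers except those at the children of $v^{\ell-1}$. The node $v^{\ell-1}$ is determined by sunflowers above it. So, given $O$, the omitted ones are $\nu=Ns'$ independent random sunflowers, where $s'=s$ if $\ell<p$ and $s'=1$ if $\ell=p$. For fixed $O$, the messages of the other teams are determined by the board. What remains is a protocol in which team $\ell$ writes $L=prM$ bits.

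Since $H$ is a function of $(O,\Pi)$, properties 1 and 2 and Lemma 5 bound the last term of (4) by
$$\frac\nu N\cdot4r\sqrt{\frac L{\nu b}}=4r\sqrt{\frac{s'prM}{Nb}}.$$
This proves (3). □

Lemmas 3–6 give our main result.

THEOREM 2. *Fix $0<\alpha,\beta<1$, $c\ge1$, and $0<\gamma\le1$. There is a constant $\Gamma$ such that, for all integers $1\le p\le k\le K$, $0\le s<k/p$, and $n,d\ge\Gamma K^2$, there is a family of datasets of at most $n$ points in $\mathbb R^d$ with the following properties.*

*(1) Repeatedly removing the best $\alpha$-dense cluster of width $w$ exhausts each dataset in at most $k$ steps. At every step this cluster is unique and $\beta$-balanced.*

*(2) Every $p$-scan algorithm that computes a $(c,\gamma)$-greedy $k$-clustering on this family has memory*
$$M\ge\frac{d\cdot\min\{n^{1/p},\ d^s\}}{(\Gamma K)^{3s+7}}.$$

*(3) If $\beta<1/2$, the same bound holds for computing a balanced $K$-cover of width $cw$.*

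PROOF. For $s\ge1$, put
$$G=\frac{\min\{n^{1/(ps)},\ d\}}{(r+1)^2Rk}.$$
Suppose first that $s\ge1$ and $G\ge1$. Take $t=p$ and $g=\lfloor G\rfloor$, and let $b$ be the largest multiple of $g$ that is at most $d/(Rk)$. Then $m=ps+1\le k$ and $Rmb\le d$. Also $b\ge d/(2Rk)\ge3K$ if $\Gamma$ is large. Since $m\le2ps$, we have $|S|\le(g(r+1)^2)^{ps}\le n$. The family consists of the datasets of Section 4.1 with these parameters. Property (1) follows from Lemma 3.

Consider an algorithm for (2) or (3). By averaging, fix its random bits so that it succeeds with probability at least $2/3$ on random sunflowers. Player $a$ of team $\ell$ can generate all points $z(i,v,a)$ of depth $\ell$, and these are consecutive in the file. The players simulate one scan per round. Each runs the algorithm on their own points and writes its memory on the board.

By Lemmas 3 and 4, the transcript determines a list of at most $K$ values that contains $\sigma_m$ with probability at least $2/3$. Hence $\delta(\sigma_m\mid\Pi)\ge2/3-K/b\ge1/3$. Using Lemma 6, $p^3s\le k^3$, and $N\ge(G/2)^s$, we obtain
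$$M\ge\frac{Nb}{144\,p^3r^3s}\ge\frac{d\cdot\min\{n^{1/p},d^s\}}{288\,Rr^3k^4\,\big(2(r+1)^2Rk\big)^s}.$$
Since $r=O(K)$ and $k\le K$, this is the required bound.

Suppose now that $s=0$ or $G<1$. For large $\Gamma$, the required bound is then at most $d/(\Gamma K)^7$. Use the construction of depth $t=0$, which consists of a single sunflower, with $g=1$ and $b=\lfloor d/R\rfloor$. Lemmas 3 and 4 still apply. The same simulation and Lemma 5 with $\nu=1$ give $4r\sqrt{prM/b}\ge1/3$. Thus $M\ge b/(144pr^3)$, which suffices. □

Taking $K=k$ and $s=\lceil k/p\rceil-1$, and applying Theorem 1 with a small $\varepsilon$, we obtain the tradeoff.

COROLLARY 1. *Fix $w>0$, $0<\alpha,\beta<1$, $p\le k$, $c>2$, and $0<\gamma<1$. For sufficiently large $n$ and $d$, and integer coordinates of $O(\log(nd))$ bits, the least number of bits of memory with which a $(c,\gamma)$-greedy $k$-clustering can be computed in $p$ scans is*
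$$d\cdot\min\{n^{1/p},\ d^{\lceil k/p\rceil-1}\},$$
*up to a factor $O(\log d\cdot\log(nd))$.*

REMARK 1. *The hard datasets use repeated points, very unequal cluster sizes, and an adversarial order. Their optimal dense clusters are balanced at every step, as the analysis of DOC requires. We do not claim that they satisfy the stronger condition $(*)$ of [14].*

## 5. CONCLUSIONS

For a fixed number of clusters and the approximation factors of Corollary 1, we have determined the memory cost of saving scans in iterative projective clustering, up to logarithmic factors. When $n\ge d^{k-1}$, one scan per cluster is necessary with $o(d^2)$ bits, and each further factor $d$ of memory allows one more cluster per scan. Weaker constant approximation factors do not help. For $\beta<1/2$, the lower bound remains when the greedy order is replaced by an arbitrary balanced cover.

Our upper bound uses a small slack in width and quality, and it uses the fact that boxes are axis-parallel. We leave open the tradeoff for the exact guarantee of DOC, $c=2$ and $\gamma=1$, to which our lower bound also applies. We also leave open the tradeoff for arbitrarily oriented clusters.
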